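# A Short Proof of Convergence for Bayesian Learning with Adaptive Load Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Amin and Ozdaglar (2020a) state that Bayesian beliefs and adaptively allocated loads converge almost surely to a fixed point, and that the belief in each distinguishable parameter decays at a rate equal to a Kullback–Leibler (KL) divergence. We give a short proof based on fractional powers of the likelihood ratio. Under their assumptions, it shows that beliefs and loads converge and that the decay is at least as fast as the KL rate. The limit is a fixed point if the step sizes have infinite sum. The KL rate is exact if the log-likelihood ratios have an integrable tail envelope and every resource with zero limiting load is eventually unused. The original statement omits these three conditions, and we show by examples that none of them can simply be dropped.

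**Keywords:** Bayesian learning, Adaptive load allocation, Supermartingales

## 1. Introduction

### 1.1. The learning model

We work in the model of Wu et al. (2020a). Agents place loads on a finite set $E$ of resources, and the load vector $x$ lies in a convex set $X\subseteq\mathbb R^{E}_{\ge0}$. The cost vector $y$ has density $\phi^s(y|x)$, where the parameter $s$ belongs to a finite set $S$ and has true value $s^*$.

At step $k$, costs are observed only on $\widehat E^k=\{e:x^k_e>0\}$. Given the history $\mathcal F_k$, which includes the current belief $\theta^k$ and load $x^k$, the observation $\hat y^k$ has density $\widehat\phi^{s^*}(\cdot|x^k)$. Here $\widehat\phi^{s}(\cdot|x)$ is the marginal of $\phi^s(\cdot|x)$ on the resources that $x$ utilizes. From any initial state $(\theta^1,x^1)$, the dynamics is

$$\theta^{k+1}(s)=\frac{\theta^k(s)\,\widehat\phi^s(\hat y^k|x^k)}{\sum_{s'}\theta^k(s')\,\widehat\phi^{s'}(\hat y^k|x^k)},\tag{1a}$$

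$$x^{k+1}=(1-a^k)x^k+a^k g(\theta^{k+1}).\tag{1b}$$

The map $g:\Delta(S)\to X$ gives the preferred allocation. The step size $a^k$ may depend on the history up to and including $\hat y^k$. The assumptions are:

- **(A1)** Each $\phi^s(y|x)$ is continuous in $x$.
- **(A2)** The initial belief $\theta^1$ has full support.
- **(A3)** The step sizes lie in $(0,1]$, and $\prod_{k\ge1}(1-a^k)=0$.
- **(A4)** The map $g$ is continuous.

For $s\in S$ and $A\subseteq E$, let $p_A(\cdot|x)$ and $q_A(\cdot|x)$ be the marginals on $A$ of $\phi^{s^*}(\cdot|x)$ and $\phi^s(\cdot|x)$. Both equal $1$ if $A=\emptyset$. Suppressing $s$ in the notation, write

$$D_A(x)=\int p_A\log\frac{p_A}{q_A}\in[0,\infty].$$

Theorem 4 of Wu et al. (2020a) asserts that, with probability 1, the states converge to a fixed point $(\bar\theta,\bar x)$, and that

$$\lim_{k\to\infty}\frac1k\log\theta^k(s)=-D_{\bar E}(\bar x),\qquad \bar E=\{e:\bar x_e>0\},\tag{2}$$

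for every *distinguishable* $s$, that is, whenever $D_{\bar E}(\bar x)>0$.

### 1.2. Contributions and related literature

The theorem is false as printed, so we first say what we prove. In Section 2, we obtain convergence of the states and the upper bound in (2) from (A1)–(A4) alone. The fixed point claim needs $\sum_k a^k=\infty$. This is equivalent to (A3) when all $a^k<1$, and to the form of (A3) adopted in Wu et al. (2020b). The lower bound in (2) needs a tail condition and a condition on resources whose loads vanish. Section 3 gives a counterexample for each of the three conditions.

The original paper outlines its proof, and Wu et al. (2020b, 2022) give detailed versions for related games. That approach uses two martingales for the beliefs and an unrolled recursion for the loads. It then compares the observations with i.i.d. observations at the limiting strategy. For a distributed variant with bounded log-likelihood ratios, Huang et al. (2023) make this comparison through a quantile coupling, the strong law and Toeplitz's lemma. They also recover the limiting belief by normalizing belief ratios, as we do.

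Our proof needs no coupling and no comparison sequence. Convergence, the fixed point property and the upper bound rest on one limit theorem: a nonnegative supermartingale converges almost surely to a finite limit. We replace the KL divergence, which (A1) does not make continuous, by a bounded approximation that is continuous. The approximation is removed only after letting $k\to\infty$.

The ingredients are classical. Fractional powers of likelihood ratios go back to Kakutani (1948) and Chernoff (1952), and appear in martingale analyses of beliefs by Walker (2004) and Frick et al. (2023). Balsubramani (2026, Theorem 5.1) states the compensated power martingale for adaptively sampled bandit arms. Lemma 2 collects standard facts, which we reprove; see Kleijn and van der Vaart (2006, Lemma 6.3) and van Erven and Harremoës (2014). The truncation in the lower bound is Kolmogorov's. Our contribution is the resulting short argument, the corrected statement and the counterexamples.

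## 2. Convergence Theorem and Its Proof

We begin with the definition of a fixed point and one lemma.

**Definition 1 (Fixed point)** *A state $(\bar\theta,\bar x)$ is a fixed point if $\bar x=g(\bar\theta)$ and the update (1a) at load $\bar x$ leaves $\bar\theta$ unchanged for almost every observation drawn from $\widehat\phi^{s^*}(\cdot|\bar x)$.*

For $0<t<1$, define

$$H^t_A(x)=\frac1t\Big(1-\int p_A^{1-t}q_A^{t}\Big)\in[0,1/t].$$

**Lemma 2** *Under (A1), $H_A^t(x)$ is continuous in $x$, is nondecreasing in $A$, and increases to $D_A(x)$ as $t\downarrow0$.*

**Proof.** If $x'\to x$, then (A1) and Scheffé's lemma give $L^1$ convergence of the full densities, and hence of their marginals. Continuity follows because, for densities $p,q,p',q'$, the inequality $|b^t-c^t|\le|b-c|^t$ and Hölder's inequality give

$$\int\big|p^{1-t}q^t-p'^{\,1-t}q'^{\,t}\big|\le\|p-p'\|_1^{1-t}+\|q-q'\|_1^{t}.$$

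For $A\subseteq B$, Hölder's inequality gives $\int p_B^{1-t}q_B^t\,dy_{B\setminus A}\le p_A^{1-t}q_A^t$, so $H_A^t\le H_B^t$.

Finally, $H_A^t=\int p_A(1-r^t)/t$ with $r=q_A/p_A$. As $t\downarrow0$, the function $(1-r^t)/t$ increases to $-\log r$, and it is bounded below by the $p_A$-integrable function $1-r$. Monotone convergence completes the proof. ∎

Let $E_-$ be the set of resources utilized at all but finitely many steps, and $E_+$ the set of those utilized infinitely often. For a given $s$, put

$$Z_k=\log\frac{\widehat\phi^{s^*}(\hat y^k|x^k)}{\widehat\phi^{s}(\hat y^k|x^k)}\in(-\infty,\infty],\qquad G(u)=\sup_{k\ge1}\Pr(Z_k>u\mid\mathcal F_k).$$

Conditional probabilities are computed from the density $\widehat\phi^{s^*}(\cdot|x^k)$. The following condition on the sample path is used only for the lower bound:

**(T)** $\displaystyle\int_0^\infty G(u)\,du<\infty$.

**Theorem 3** *Assume (A1)–(A4). With probability 1, the following hold.*

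**(a)** *The states converge to some $(\bar\theta,\bar x)\in\Delta(S)\times X$ with $\bar\theta(s^*)>0$. If $\sum_k a^k=\infty$, this limit is a fixed point.*

**(b)** *For every $s\in S$,*

$$\limsup_{k\to\infty}\frac1k\log\theta^k(s)\le-D_{E_-}(\bar x)\le-D_{\bar E}(\bar x).$$

**(c)** *For every $s\in S$ for which (T) holds,*

$$\liminf_{k\to\infty}\frac1k\log\theta^k(s)\ge-D_{E_+}(\bar x).$$

*In particular, (2) holds if (T) holds and $E_+=\bar E$.*

**Proof of (a) and (b).**

*Step 1: Beliefs.* Almost surely the true density is positive at each observation, so $\theta^k(s^*)>0$. Let $L_k(s)=\theta^k(s)/\theta^k(s^*)$. By (1a),

$$L_{k+1}(s)=L_k(s)\,e^{-Z_k},\qquad \mathbb E[e^{-Z_k}\mid\mathcal F_k]\le\int\widehat\phi^s(\hat y|x^k)\,d\hat y=1.\tag{3}$$

Thus each $L_k(s)$ is a nonnegative supermartingale and has a finite limit. Since $L_k(s^*)=1$, the beliefs $\theta^k(s)=L_k(s)/\sum_{s'}L_k(s')$ converge to some $\bar\theta\in\Delta(S)$ with $\bar\theta(s^*)>0$.

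*Step 2: Loads.* Suppose that $\sum a^k=\infty$, and let $d_k=\|x^k-g(\bar\theta)\|$. Given $\varepsilon>0$, (A4) and (1b) imply that, for all large $k$,

$$d_{k+1}-\varepsilon\le(1-a^k)(d_k-\varepsilon).$$

Iterating gives $\limsup d_k\le\varepsilon$. Hence $x^k\to\bar x=g(\bar\theta)$.

Suppose instead that $\sum a^k<\infty$. The loads stay in the compact set $K=\operatorname{conv}(\{x^1\}\cup g(\Delta(S)))\subseteq X$. Their increments are at most $a^k\operatorname{diam}K$, so they converge in $X$. In both cases, convergence implies $\bar E\subseteq E_-$.

*Step 3: Exponential decay.* Fix $s$ and $t\in\{\frac12,\frac13,\dots\}$, and write $H_k=H^t_{\widehat E^k}(x^k)$. By the definition of $H_A^t$,

$$\mathbb E[e^{-tZ_k}\mid\mathcal F_k]=1-tH_k\le e^{-tH_k}.$$

Therefore

$$L_k(s)^t\exp\Big(t\sum_{j<k}H_j\Big)$$

is a nonnegative supermartingale, and so is almost surely bounded. Outside a single null set, there are thus finite random constants $C_t$ such that

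$$\log\theta^k(s)\le\log L_k(s)\le C_t-\sum_{j<k}H_j\qquad\text{for all }k.$$

For large $k$ we have $\widehat E^k\supseteq E_-$, so Lemma 2 gives $H_k\ge H^t_{E_-}(x^k)\to H^t_{E_-}(\bar x)$. Consequently,

$$\limsup_{k\to\infty}\frac1k\log\theta^k(s)\le-H^t_{E_-}(\bar x)\le-H^t_{\bar E}(\bar x).$$

Letting $t\downarrow0$ proves (b).

By (b), $\bar\theta(s)>0$ forces $D_{\bar E}(\bar x)=0$, that is, $\widehat\phi^s(\cdot|\bar x)=\widehat\phi^{s^*}(\cdot|\bar x)$ almost everywhere. Hence (1a) at load $\bar x$ leaves $\bar\theta$ unchanged. Together with Step 2, this proves (a). ∎

Part (c) uses two textbook facts (Hall and Heyde, 1980, Corollary 2.3 and Theorem 2.18).

- *Conditional Borel–Cantelli lemma.* For events $B_k\in\mathcal F_{k+1}$, only finitely many $B_k$ occur, almost surely on $\{\sum_k\Pr(B_k|\mathcal F_k)<\infty\}$.
- *Martingale strong law.* For square-integrable $\mathcal F_{k+1}$-measurable $V_k$, we have $\frac1k\sum_{j<k}(V_j-\mathbb E[V_j|\mathcal F_j])\to0$, almost surely on $\{\sum_k k^{-2}\mathbb E[V_k^2|\mathcal F_k]<\infty\}$.

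**Proof of (c).** By (3) and Markov's inequality, $\Pr(Z_k<-u|\mathcal F_k)\le e^{-u}$. So $V_k=\min(Z_k,k)$ is square-integrable.

Now work on the event (T). There, every $Z_k$ is almost surely finite, because $G(u)\to0$. Since $G$ is nonincreasing and $\sum_{k\ge u}k^{-2}\le2/u$,

$$\sum_k\Pr(Z_k\ne V_k|\mathcal F_k)\le\sum_kG(k)<\infty,$$

$$\sum_k\frac{\mathbb E[V_k^2|\mathcal F_k]}{k^2}\le\sum_k\frac1{k^2}\Big(2+\int_0^k2uG(u)\,du\Big)\le4+4\int_0^\infty G<\infty.$$

The two facts above give $\frac1k\sum_{j<k}(Z_j-\mathbb E[V_j|\mathcal F_j])\to0$.

Next, $z=(1-e^{-tz})/t+\int_0^z(1-e^{-tu})\,du$. Apply this identity to $Z_k\ge V_k$ and use the two tail bounds:

$$\mathbb E[V_k|\mathcal F_k]\le H_k+\varepsilon(t),\qquad \varepsilon(t)=\int_0^\infty\big[(1-e^{-tu})G(u)+(e^{tu}-1)e^{-u}\big]\,du.$$

By dominated convergence, $\varepsilon(t)\to0$ as $t\downarrow0$. For large $k$ we have $\widehat E^k\subseteq E_+$, so Lemma 2 gives $\limsup H_k\le H^t_{E_+}(\bar x)\le D_{E_+}(\bar x)$. Hence $\limsup\frac1k\sum_{j<k}Z_j\le D_{E_+}(\bar x)$. This proves (c), because

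$$\log\theta^k(s)=\log\theta^k(s^*)+\log L_1(s)-\sum_{j<k}Z_j$$

and $\theta^k(s^*)\to\bar\theta(s^*)>0$. ∎

Condition (T) is mild. By Markov's inequality, it holds if $\int p_A|\log(p_A/q_A)|^{1+\delta}$ is bounded over $x\in K$ and $A\subseteq E$ for some $\delta>0$. This covers bounded log-likelihood ratios, as well as Gaussian costs with continuous means and continuous positive definite covariances. When $D_{\bar E}(\bar x)=\infty$, part (b) gives (2) with no further condition.

If $a^k<1$ for all large $k$, the sets $\widehat E^k$ are eventually nondecreasing, so $E_-=E_+$. Under (T), the exact decay rate is then $D_{E_+}(\bar x)$, and (2) holds *if and only if* $D_{E_+}(\bar x)=D_{\bar E}(\bar x)$. The case $E_-=E_+=E$ gives Proposition 7 of Wu et al. (2020a), with (T) required for its exact rate.

## 3. Counterexamples without the additional conditions

Each example has $S=\{s^*,s\}$ and a uniform prior, and satisfies (A1)–(A4). Each violates exactly one of the conditions $E_+=\bar E$, (T) and $\sum a^k=\infty$.

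**Example 4 (A vanishing load)** Let $X=\{x\in\mathbb R^2_{\ge0}:x_1+x_2=1\}$, $g\equiv(1,0)$, $x^1=(\frac12,\frac12)$ and $a^k=\frac12$. At every load, let $y\sim N(0,I)$ under $s^*$ and $y\sim N((1,1),I)$ under $s$.

Then $x^k=(1-2^{-k},2^{-k})$, so both costs are always observed. The $Z_k$ are i.i.d. with mean $1$, and $\frac1k\log\theta^k(s)\to-1$. However, $\bar E=\{1\}$, so (2) predicts $-\frac12$. The value $-1$ is the one given by Proposition 7 of Wu et al. (2020a), which is therefore inconsistent with (2).

**Example 5 (A non-integrable envelope)** Take one resource, $X=[1,2]$, $g\equiv1$, $x^1=2$ and $a^k=1/(k+1)$. Then $x^k=1+1/k$.

Let $\pi:[0,1]\to[0,\frac14]$ be continuous and nondecreasing, with $\pi(0)=0$ and $\sum_k\pi(1/k)=\infty$. At load $x=1+w$, let the cost densities take the following constant values, with $e^{-1/0}=0$:

| | $[0,1)$ | $[1,2)$ | $[2,3)$ |
|---|---|---|---|
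| $s^*$ | $\frac12$ | $\frac12-\pi(w)$ | $\pi(w)$ |
| $s$ | $\frac34$ | $\frac14-\pi(w)e^{-1/w}$ | $\pi(w)e^{-1/w}$ |

Here $D_{\bar E}(\bar x)=\frac12\log\frac43\in(0,\infty)$. The observations are independent, so by the second Borel–Cantelli lemma they almost surely fall in $[2,3)$ infinitely often. At each such step $Z_k=k$, and $\log L_k(s)$ drops by $k$. Hence $\frac1k\log\theta^k(s)$ has no finite limit, and (2) fails.

On the other two intervals $Z_k<2$, so $G(u)\le\pi(1/u)$ for $u\ge2$. Varying $\pi$ shows that no continuous, nonincreasing, non-integrable tail bound can replace (T). Continuity of the divergence is not enough either. For $\pi(w)=w/(4\log(e/w))$, the third interval contributes $\pi(w)/w\to0$ to the divergence, so $D_E$ is finite and continuous on $X$.

**Example 6 (Summable step sizes)** Take one resource, $X=[1,2]$, $g(\theta)=1+\theta(s^*)$ and $a^k=1/k^2$. Assumption (A3) holds because $a^1=1$. Let the cost be $N(0,1)$ under $s^*$ and $N(1,1)$ under $s$.

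By Theorem 3(b), $\bar\theta(s^*)=1$, so $g(\bar\theta)=2$. On the other hand, the load at step 2 satisfies $x^2=g(\theta^2)<2$, and $2-x^{k+1}\ge(1-a^k)(2-x^k)$. Therefore

$$2-\bar x\ge(2-x^2)\prod_{k\ge2}(1-k^{-2})=\tfrac12(2-x^2)>0,$$

and the limit is not a fixed point.
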